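# Order and Dimension Bounds for the Logical Analysis of Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The classifiers produced by the logical analysis of data (LAD) are signs of weighted sums of conjunctions. We determine, up to absolute constant factors, the largest order (threshold degree) of such a classifier with $n$ variables, $P\le 2^n$ conjunctions and arbitrary real weights. It is
$$\min\Big\{P,\ \sqrt{n\log(2+P^2/n)}\Big\}.$$
In particular, $\sqrt n$ disjoint monomials can produce order $\Omega(\sqrt n)$, whereas polynomial-size DNFs have order at most $n^{1/3+o(1)}$. We also prove that any fixed feature space in which all these classifiers are linear has dimension exponential in the same quantity. The learning algorithm of Hellerstein and Servedio is therefore optimal among methods that work explicitly in such a space, up to a factor $O(\log n)$ in the exponent. Finally, for $P\ge n$ and a margin $\gamma\le 1/P$ on the whole cube, we determine the largest order to within a factor $O((\log n)^{1/3})$.

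*Keywords:* Logical analysis of data, polynomial threshold functions, threshold degree, sign-rank, margins, perceptrons

## 1. Introduction

LAD classifies a binary observation by a weighted vote among conjunctions, called patterns. Anthony [1] bounded the generalization error of such votes in terms of their size and margin. Bounds of this kind show that polynomially many observations suffice to learn a vote of polynomially many patterns, but they do not say how to find it. The standard approach with a guarantee for every distribution is to place all the votes inside one linear class and solve a linear program. Its cost depends on the degree of the polynomials needed to represent the votes or, more generally, on the dimension of the linear class.

For a DNF, which is an unweighted vote, the answer is known. With polynomially many terms, the worst-case degree is $n^{1/3+o(1)}$ [12, 13], and no choice of features brings the dimension below $\exp(\Omega(n^{1/3}))$ [15]. For weighted votes, Hellerstein and Servedio [11] obtained the exponent $1/2$. In this paper we show that $1/2$ is correct, both for the degree and for the dimension. These are results about representations, and they do not rule out faster algorithms of other kinds.

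Section 2 gives definitions and discusses earlier work. Section 3 determines the largest degree for every number of patterns. Section 4 treats arbitrary feature spaces. Section 5 shows how the exponent rises from $1/3$ to $1/2$ as the margin decreases.

## 2. LAD classifiers and their representations

### 2.1. Patterns and discriminants

A *pattern* is a conjunction of literals, regarded as a function from $\{0,1\}^n$ to $\{0,1\}$. It is *monotone* if no literal is negated, in which case it is a monomial. A *discriminant* with $P$ patterns is a function
$$\Delta=w_0+\sum_{j=1}^P w_jT_j,$$
where the $T_j$ are patterns and the $w_j$ are real. See [4, 9] for how LAD constructs these from data. The associated classifier is $\operatorname{sgn}\Delta$, where $\operatorname{sgn}z=1$ for $z>0$ and $\operatorname{sgn}z=-1$ otherwise. By decreasing $w_0$ slightly, we may assume that $\Delta$ has no zero on the cube. The *margin* of $\Delta$ is
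$$\min_{x\in\{0,1\}^n}|\Delta(x)|\Big/\sum_{j=0}^P|w_j|.$$

Let $\mathcal L(n,P)$ be the set of classifiers with at most $P$ patterns, and let $\mathcal L^+(n,P)$ consist of those whose patterns are monotone. The latter is the class $\mathcal P_P(n,n)$ of [1].

Throughout, $\log$ has base 2, constants are absolute unless stated otherwise, and polynomials on the cube are multilinear.

### 2.2. Order and dimension

The *order* $\operatorname{ord}(f)$ of $f:\{0,1\}^n\to\{-1,1\}$ is the least degree of a real polynomial $p$ with $f(x)p(x)>0$ for all $x$. We say that such a $p$ *represents* $f$.

The *dimension complexity* (or sign-rank) $\operatorname{dc}(\mathcal H)$ of a class $\mathcal H$ is the least $r$ for which there are a map $\Phi:\{0,1\}^n\to\mathbb R^r$ and vectors $v_f$ with $f(x)\langle v_f,\Phi(x)\rangle>0$ for all $f\in\mathcal H$ and all $x$. If every member of $\mathcal H$ has order at most $d$, then $\operatorname{dc}(\mathcal H)\le(n+1)^d$.

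### 2.3. Earlier work

Minsky and Papert [13] found a read-once DNF of order $\Omega(n^{1/3})$. Klivans and Servedio [12] proved a matching upper bound for polynomial-size DNFs, up to logarithmic factors. Razborov and Sherstov [15] showed that this class has dimension complexity $\exp(\Omega(n^{1/3}))$. Using a decomposition of Bshouty [5], Hellerstein and Servedio [11] bounded the order of sparse polynomial threshold functions by $O(\sqrt{n\log P})$, and so learned them in time $n^{O(\sqrt{n\log P})}$.

We know of no previously stated lower bound with exponent above $1/3$ for discriminants with polynomially many patterns. Larger exponents are known for AND/OR circuits of depth three and more [7, 20], but these form a different class. Chattopadhyay and Mande [8] used large weights to obtain sign-rank $\exp(\Omega(n^{1/4}))$ for a decision list of equality tests.

Our proofs borrow several ideas. Sherstov [18, 19] showed that suitable weights, in particular random ones, make neighbouring level sets of a linear form almost indistinguishable to polynomials of low degree. This alone cannot bound the order, since the linear form itself separates the level sets. Our main step is to replace the points of these level sets by faces on which no non-zero polynomial of low degree can be small (Lemma 3.3). The passage from order to dimension follows [15]. The repeated loss of magnitude in Section 5 is modelled on an argument of Beigel [2].

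## 3. The order of discriminants

Put
$$D(n,P)=\min\Big\{P,\ \sqrt{n\log(2+P^2/n)}\Big\}.$$

**Theorem 3.1.** *Let $1\le P\le2^n$ and $D=D(n,P)$. Every member of $\mathcal L(n,P)$ has order $O(D)$. Some member of $\mathcal L^+(n,P)$, with integer weights of absolute value $2^{O(D)}$, has order $\Omega(D)$. If $P\le\sqrt n$, its patterns can be taken to have disjoint sets of variables.*

Thus the largest order is $\Theta(P)$ for $P\le\sqrt n$, and it is $\Theta(\sqrt{n\log P})$ for $n\le P\le2^n$ and $n\ge2$.

### 3.1. The upper bound

The upper bound is a small refinement of [11]. We first recall the decomposition used in [5, 11, 12]. When some variables have been fixed, call a pattern *$\ell$-long* if it has not been falsified and has more than $\ell$ unassigned literals.

**Lemma 3.2.** *Let $\Delta$ have $P$ patterns, and let $\ell\ge1$ and $0<r\le P$. Suppose that every restriction of $\operatorname{sgn}\Delta$ with at most $r$ $\ell$-long patterns has order at most $d$. Then*
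$$\operatorname{ord}(\operatorname{sgn}\Delta)\le d+\lceil(2n/\ell)\ln(P/r)\rceil.$$

**Proof:** We show that, for each integer $\rho\ge0$, a restriction with at most $re^{\rho\ell/2n}$ long patterns has order at most $d+\rho$. We use induction on the number of unassigned variables.

Suppose there are more than $r$ long patterns, so that $\rho\ge1$. Some literal $y$ occurs in at least a fraction $\ell/2n$ of them. By induction, the restriction $y=0$ is represented by a polynomial $p_0$ of degree at most $d+\rho-1$, and the restriction $y=1$ by a polynomial $p_1$ of degree at most $d+\rho$. For large $M$, the polynomial $p_1+M(1-y)p_0$ has the correct sign everywhere. □

**Proof of the upper bound in Theorem 3.1:** Suppose that $\Delta=\Delta_0+\sum_{j\le r}w_jT_j$, where $\Delta_0$ has degree at most $\ell$. Let $\lambda_j(x)$ count the false literals of $T_j$. Then $1/(1+M\lambda_j)\to T_j$ as $M\to\infty$. Make this substitution with $M$ large and clear the positive denominators, as in [3]. This gives order at most $\ell+r$.

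Taking $\ell=0$ gives the bound $P$. If $P>\sqrt n$, apply Lemma 3.2 with $r=\lceil\sqrt n\rceil$, $\ell=\lceil\sqrt{n\log(2+P^2/n)}\rceil$ and $d=\ell+r$. □

### 3.2. Polynomials with prescribed signs on faces

Let $k,B$ be positive integers, and put
$$L=kB,\qquad g=100k,\qquad Q=\lfloor2^{L/2}\rfloor.$$

Choose a $k$-dimensional linear code $\mathcal C\subseteq\mathbb F_2^g$ whose non-zero words have weights in $[40k,60k]$. Such a code exists. For a random linear map from $\mathbb F_2^k$ to $\mathbb F_2^g$, Hoeffding's inequality shows that each non-zero vector has an image of unsuitable weight with probability at most $2e^{-2k}$, and $2^{k+1}e^{-2k}<1$.

We identify words with their supports. Since $2|\tau\setminus\sigma|=|\tau|+|\tau+\sigma|-|\sigma|$,
$$|\tau\setminus\sigma|\ge10k\qquad\text{whenever }\sigma,\tau\in\mathcal C,\ \tau\ne0,\ \tau\ne\sigma.\tag{1}$$

Regard an element $\sigma=(\sigma_1,\dots,\sigma_B)$ of $\mathcal C^B$ as a subset of $[B]\times[g]$. A *state* is a pair $z=(\sigma,\sigma')$ of such elements, regarded as a subset of
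$$G=\{1,2\}\times[B]\times[g].$$
Note that $|G|=200L$. The *face* of $z$ is
$$F_z=\{t\in\mathbb R^G:\ t_j=0\text{ for }j\in z,\ \ 1\le t_j\le2\text{ for }j\notin z\}.$$
Given functions $a_1,\dots,a_B:\mathcal C\to[Q]$, define
$$A(\sigma)=\sum_{i=1}^Ba_i(\sigma_i),\qquad h(z)=\operatorname{sgn}\big(A(\sigma)-A(\sigma')-\tfrac12\big).$$
For a real polynomial $q$, let $\|q\|$ be the sum of the absolute values of its coefficients.

**Lemma 3.3.** *There are constants $0<\delta<1$ and $L_0\ge3$ such that, whenever $L\ge L_0$, the functions $a_i$ can be chosen with the following property. If $q$ is a polynomial on $\mathbb R^G$ of degree at most $\delta L$, and $h(z)q\ge-1$ on $F_z$ for every state $z$, then $\|q\|\le2^L$.*

**Proof:** Let $d=\lfloor\delta L\rfloor$, and let $N=\binom{200L+d}{d}$ be the number of monomials of degree at most $d$. We have $N\le(201e/\delta)^{\delta L}$ and $B\le L$. We can therefore fix $\delta$ small and then $L_0$ large so that
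$$24\,N^{5/2}\,384^d\,B\le Q^{1/2}.\tag{2}$$

*Choice of weights.* Choose all the values $a_i(\tau)$ independently and uniformly from $[Q]$. For $J\subseteq[B]\times[g]$ and $v\in\mathbb Z$, put
$$\nu_J(v)=2^{-L}\,\big|\{\sigma\in\mathcal C^B:\sigma\cap J=\emptyset,\ A(\sigma)=v\}\big|.$$

If $\sigma\ne\tau$, then $A(\sigma)-A(\tau)$ is the difference of two independent uniform elements of $[Q]$, plus an independent integer variable. Its probability mass function $\pi$ therefore satisfies $\pi(v)\le1/Q$ and $|\pi(v+1)-\pi(v)|\le1/Q^2$. In particular, $2\pi(0)-\pi(1)-\pi(-1)\le2/Q^2$. Expanding the squares and treating the pairs $\sigma=\tau$ separately, we obtain
$$\mathbb E\sum_v\nu_\emptyset(v)^2\le\frac1Q+2^{-L}\le\frac2Q,$$
$$\mathbb E\sum_v\big(\nu_J(v+1)-\nu_J(v)\big)^2\le\frac2{Q^2}+2^{1-L}\le\frac4{Q^2}.$$
There are at most $N$ sets $J$ with $|J|\le d$. By Markov's inequality, we can fix the $a_i$ so that, for all these $J$,
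$$\sum_v\nu_\emptyset(v)^2\le\frac8Q,\qquad\sum_v\big(\nu_J(v+1)-\nu_J(v)\big)^2\le\frac{16N}{Q^2}.\tag{3}$$

*States next to the threshold.* Put $\phi(z)=h(z)$ if $A(\sigma)-A(\sigma')\in\{0,1\}$, and $\phi(z)=0$ otherwise. From now on, expectations are over a uniformly random state.

Let $I\subseteq G$ have at most $d$ elements, and let $J,J'\subseteq[B]\times[g]$ be its two halves. Since $\nu_{J'}\le\nu_\emptyset$, (3) and the Cauchy–Schwarz inequality give
$$\big|\mathbb E\,\phi(z)\mathbf 1_{z\cap I=\emptyset}\big|=\Big|\sum_v\nu_{J'}(v)\big(\nu_J(v+1)-\nu_J(v)\big)\Big|\le12N^{1/2}Q^{-3/2}.\tag{4}$$
The requirement $\sigma\cap(J\cup J')=\emptyset$ consists of at most $d$ homogeneous linear equations over $\mathbb F_2$. Hence $\nu_{J\cup J'}$ has total mass at least $2^{-d}$. It is supported on at most $BQ$ integers, so
$$\mathbb E\,|\phi(z)|\mathbf 1_{z\cap I=\emptyset}\ge\sum_v\nu_{J\cup J'}(v)^2\ge\frac{1}{4^dBQ}.\tag{5}$$

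*Recovering a coefficient from a face.* The orthonormal Legendre polynomial of degree $j$ on $[1,2]$ is
$$\sqrt{2j+1}\,\sum_{i=0}^j\binom ji^2(t-2)^{j-i}(t-1)^i.$$
Its absolute value on $[1,2]$ is at most $\sqrt{2j+1}\le2^j$, and its coefficient norm is at most $24^j$. Expand a polynomial $q'$ of degree at most $d$, in at most $200L$ variables, in products of these polynomials. This shows that $\|q'\|$ is at most $48^dN$ times the average of $|q'|$ over the box with sides $[1,2]$.

*Conclusion.* Let $q$ satisfy the hypothesis. Let $c$ be the largest absolute value of a coefficient of $q$, and let $I$ be the set of variables in a corresponding monomial. Write $m(z)$ and $m^*(z)$ for the averages of $q$ and $|q|$ over $F_z$.

If $z\cap I=\emptyset$, that monomial survives on $F_z$, so $m^*(z)\ge c/(48^dN)$. By (5),
$$\mathbb E\,|\phi|\,m^*\ge\frac{c}{192^dNBQ}.\tag{6}$$

On the other hand, $|q|\le h(z)q+2$ on $F_z$. The average over $F_z$ of a monomial with variable set $I'$ is $\mathbf 1_{z\cap I'=\emptyset}$ times a number in $[1,2^d]$ that does not depend on $z$. By (4),
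$$\mathbb E\,|\phi|\,m^*\le\mathbb E\,\phi\,m+2\le12\,N^{3/2}2^dQ^{-3/2}c+2.$$
By (2), the first term on the right is at most half of the right side of (6). Therefore $c\le4\cdot192^dNBQ$, and (2) gives $\|q\|\le Nc\le Q^{3/2}\le2^L$. □

### 3.3. The classifier

Assume $L\ge L_0$, and fix the $a_i$ as in Lemma 3.3. Let $\beta$ be a positive integer, which will equal 1 until Section 5, and put
$$b=4\beta B,\qquad\theta=\frac1{4\beta}.$$
Give each $j\in G$ its own group of $b$ Boolean variables. For $e\in\{1,2\}$, $i\in[B]$ and non-zero $\tau\in\mathcal C$, let $T_{e,i,\tau}$ be the product of all variables in the groups $(e,i,j)$ with $j\in\tau$. Define
$$\Gamma=\sum_{i=1}^B\ \sum_{\tau\in\mathcal C\setminus\{0\}}\big(a_i(\tau)-a_i(0)\big)\big(T_{1,i,\tau}-T_{2,i,\tau}\big),\qquad f_\beta=\operatorname{sgn}(2\Gamma-1).$$
This classifier has $800\beta kB^2$ variables and at most $2^{k+1}B\le2^{L+1}$ monotone patterns. Its weights are integers of absolute value at most $2Q$. When $k=1$ the patterns are disjoint.

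For $u\in[0,1]^G$, let $\mu_u$ be the product distribution under which each variable in group $j$ equals 0 with probability $u_j$. For a polynomial $p$ on the cube, the function
$$\tilde p(u)=\mathbb E_{\mu_u}p$$
is a polynomial in $u$ of degree at most $\deg p$.

Let $t\in F_z$ and draw $x$ from $\mu_{\theta t}$. The patterns indexed by the non-zero words of $z$ are true. If no other pattern is true, then $\Gamma(x)=A(\sigma)-A(\sigma')$. By (1), each other pattern is true with probability at most $(1-\theta)^{10kb}\le e^{-10L}$. Hence
$$\mu_{\theta t}\{x:f_\beta(x)\ne h(z)\}\le2^{L+1}e^{-10L}\le2^{-13L}.\tag{7}$$

**Lemma 3.4.** *If $\deg p\le\delta L$ and $f_1p\ge-1$ on the cube, then $\mathbb E|p|\le8^L-1$ under the uniform distribution. Consequently $\operatorname{ord}(f_1)>\delta L$.*

**Proof:** We use hypercontractivity [14, Chapter 10]. For independent bits that take each value with probability at least $1/4$, a polynomial of degree $d$ satisfies $\|p\|_4\le6^{d/2}\|p\|_2$. By Hölder's inequality, it then satisfies $\|p\|_2\le6^d\|p\|_1$.

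Let $t\in F_z$ and take expectations under $\mu_{t/4}$. Every variable is either constant or of the kind just described. Where $f_1=h(z)$ we have $|p|\le h(z)p+2$, and elsewhere $|p|\le h(z)p+2|p|$. By (7) and the Cauchy–Schwarz inequality,
$$\mathbb E|p|\le h(z)\mathbb Ep+2+2\cdot2^{-13L/2}\,6^L\,\mathbb E|p|.$$
The last term is at most $\frac12\mathbb E|p|$, so
$$\mathbb E|p|\le2h(z)\tilde p(t/4)+4.\tag{8}$$

In particular, $q(t)=\tilde p(t/4)/2$ satisfies the hypothesis of Lemma 3.3, and so $\|q\|\le2^L$. The uniform distribution corresponds to $z=\emptyset$ and $t=(2,\dots,2)$, where $|q(t)|\le4^L$. Now (8) gives $\mathbb E|p|\le4^{L+1}+4\le8^L-1$.

If $p$ represented $f_1$, this bound would apply to every positive multiple of $p$, which is impossible. □

**Proof of the lower bound in Theorem 3.1:** A single variable has order 1, so we may assume that $D$ exceeds any fixed constant. By Lemma 3.4, it suffices to find $k$ and $B$ with
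$$800kB^2\le n,\qquad2^{k+1}B\le P,\qquad kB=\Theta(D).\tag{9}$$
Put $\lambda=\log(2+P^2/n)$, so that $\lambda\le4n$.

If $\lambda<10^4$, take $k=1$ and $B=\lfloor\min\{P/4,\sqrt{n/800}\}\rfloor$. This case includes all $P\le\sqrt n$.

Otherwise take $k=\lfloor\lambda/10^4\rfloor$ and $B=\lfloor\sqrt{n/(800k)}\rfloor\ge1$. Then $kB=\Theta(\sqrt{n\lambda})=\Theta(D)$, and
$$2^{k+1}B\le2^{k+1}\sqrt n\le\sqrt{n(2^\lambda-2)}=P.\qquad\square$$

## 4. Bounds for arbitrary feature spaces

Theorem 3.1 leaves open the possibility that features other than monomials of low degree do much better. The next result excludes this.

**Theorem 4.1.** *For $1\le P\le2^n$ and $D=D(n,P)$,*
$$2^{\Omega(D)}\le\operatorname{dc}(\mathcal L^+(n,P))\le\operatorname{dc}(\mathcal L(n,P))\le(n+1)^{O(D)}.$$
*If $\eta>0$ is fixed and $P\le n^{1/2-\eta}$, then both dimensions are $n^{\Theta(P)}$, with constants depending on $\eta$.*

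For $P=n$, for example, every linear class containing $\mathcal L^+(n,P)$ has dimension $\exp(\Omega(\sqrt{n\log n}))$. The DNFs with $n$ terms fit into dimension $\exp(n^{1/3+o(1)})$.

**Proof:** The upper bound follows from Theorem 3.1. For the lower bound we use Forster's inequality, in the form given in [10]. If all entries of a real $X\times Y$ matrix $\Psi$ have absolute value at least 1, then every real matrix with the same signs has rank at least $\sqrt{|X||Y|}/\|\Psi\|_{\mathrm{op}}$.

Let $f=f_1$, which has $n_0=800kB^2$ variables, and take expectations under the uniform distribution. Consider the linear program
$$\text{minimize }\mathbb E\,\omega\quad\text{subject to }\omega\ge1\text{ pointwise and }\mathbb E[\omega fp]=0\text{ whenever }\deg p\le\delta L.$$
Its dual maximizes $\mathbb E[1+fp]$ over those $p$ of degree at most $\delta L$ with $1+fp\ge0$. The dual is feasible, and its value is at most $8^L$ by Lemma 3.4. Taking an optimal $\omega$ and putting $\psi=\omega f$, we have
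$$f\psi\ge1,\qquad\mathbb E|\psi|\le8^L,\qquad\hat\psi(S)=0\ \text{ for }|S|\le\delta L.$$
Here $\hat\psi(S)=\mathbb E[\psi\chi_S]$, where $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$.

We now form the pattern matrix [17] of $\psi$. For $x\in\{0,1\}^{[n_0]\times[M]}$ and $v\in[M]^{n_0}$, write $x_v=(x_{i,v_i})_{i\le n_0}$. For $y\in\{0,1\}^{n_0}$, put
$$\Psi_{x,(v,y)}=\psi(x_v\oplus y).$$
The signs in column $(v,y)$ are the values of the classifier $x\mapsto f(x_v\oplus y)$, which has the same number of patterns as $f$. These patterns become monotone if we add a variable for each negated literal and restrict attention to consistent assignments. So the columns give restrictions of members of $\mathcal L^+(n,P)$, provided that $2Mn_0\le n$ and $2^{k+1}B\le P$.

Write $v(S)=\{(i,v_i):i\in S\}$. For any real function $\xi$ of $x$,
$$\mathbb E_x\,\psi(x_v\oplus y)\xi(x)=\sum_S\hat\psi(S)\chi_S(y)\hat\xi(v(S)).$$
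The mean square of this over $v$ and $y$ is $\sum_S\hat\psi(S)^2\,\mathbb E_v\,\hat\xi(v(S))^2$. The set $v(S)$ determines $S$, and is uniformly distributed over $M^{|S|}$ possibilities. By Parseval's identity,
$$\frac{\|\Psi\|_{\mathrm{op}}}{\sqrt{|X||Y|}}\le\max_S|\hat\psi(S)|M^{-|S|/2}\le8^LM^{-\delta L/2}.$$
For $M\ge M_0=\lceil2^{12/\delta}\rceil$, Forster's inequality therefore gives
$$\operatorname{dc}(\mathcal L^+(n,P))\ge M^{\delta L/4}.\tag{10}$$

For the first assertion, take $M=M_0$. Choose $k,B$ as in (9), with $n'=\lfloor n/2M_0\rfloor$ in place of $n$ and $\min\{P,2^{n'}\}$ in place of $P$. Then $L=\Omega(D)$, and (10) applies once $D$ is large. For bounded $D$, the trivial bound $\operatorname{dc}\ge2$ suffices.

For the second assertion, take $k=1$, $B=\lfloor P/4\rfloor$ and $M=\lfloor n/(100P^2)\rfloor$. For large $n$ we have $M\ge n^\eta\ge M_0$, and (10) gives $n^{\Omega(P)}$ if $B\ge L_0$. In the remaining cases $P$ is bounded in terms of $\eta$. It then suffices that $\operatorname{dc}\ge n$, which holds because monomials shatter the $n$ points having exactly one zero. □

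## 5. Bounds involving the margin

The discriminants of Section 3 have exponentially small margins. We now consider how large the order can be when the margin is bounded below.

**Theorem 5.1.** *Let $n$ be sufficiently large, $n\le P\le2^n$ and $0<\gamma\le1/P$. Put*
$$E=\min\Big\{\sqrt{n\log P},\ \big(n\log P\,\log(1/\gamma)\big)^{1/3}\Big\}.$$
*If $\Delta$ has at most $P$ patterns and margin at least $\gamma$, then $\operatorname{sgn}\Delta$ has order $O(E)$. For some such $\Delta$, with monotone patterns, the order is $\Omega\big(E/(\log n)^{1/3}\big)$.*

For $n\le P\le n^{O(1)}$ and $\gamma=2^{-n^\alpha}$ with fixed $0<\alpha\le1/2$, the largest order is thus $n^{(1+\alpha)/3+o(1)}$. The upper bound comes from the method of [12]; the lower bound is the new part.

We return to $f_\beta$, with $\beta$ arbitrary. Call an input *idle* if it satisfies none of the patterns of $\Gamma$. On idle inputs, $\Gamma=0$ and $f_\beta=-1$. Let $\mu$ be the product distribution under which every variable equals 0 with probability $\theta$.

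**Lemma 5.2.** *There is a constant $0<\kappa<1$ with the following property. Suppose that $p$ has degree at most $\kappa L\sqrt\beta$, that $f_\beta p\ge0$ on the cube, and that $|p|\le1$ on idle inputs. Then $\mathbb E_\mu\big[|p|\mathbf 1_{\mathrm{idle}}\big]\le2^{-L}$.*

**Proof:** Take $\kappa=\delta\,2^{-1-7/\delta}$. Let $m=\deg p$, so that $m\sqrt\theta\le\kappa L/2$. We use two classical inequalities for a univariate polynomial $\rho$ of degree at most $m$ (see [16]).

* By Chebyshev's growth bound, if $|\rho|\le1$ on $[\theta,1]$ and $\theta\le1/4$, then $|\rho(0)|\le\big(\frac{1+\sqrt\theta}{1-\sqrt\theta}\big)^m\le e^{3m\sqrt\theta}$.
* By V. A. Markov's inequality, if $|\rho|\le1$ on $[0,1]$, then the coefficient of $s^j$ in $\rho(s)$ has absolute value at most $(2m)^{2j}/(2j)!$.

First we bound $H=\max|p|$. Start at a point where the maximum is attained, and set each coordinate to 0 independently with probability $s$. Let $\rho(s)$ be the expected value of $p$ at the resulting point. For $s\ge\theta$, that point is idle except with probability $2^{-13L}$, by the estimate used for (7). Hence
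$$H=|\rho(0)|\le e^{3m\sqrt\theta}(1+2^{-13L}H)\le2^{L-1}(1+2^{-13L}H),$$
and so $H\le2^L$.

Next we show that, near the origin, $\tilde p$ is close to a polynomial of degree at most $\delta L$. Let $\tilde p_j$ be its homogeneous part of degree $j$. For $t\in[0,2]^G$, apply Markov's inequality to $s\mapsto\tilde p(st/2)$. For $j>\delta L$ this gives
$$|\tilde p_j(\theta t)|\le H\,\frac{(8\theta m^2)^j}{(2j)!}\le H\Big(\frac{2e^2\theta m^2}{j^2}\Big)^j\le H\Big(\frac{4\kappa^2}{\delta^2}\Big)^j=H\,2^{-14j/\delta}.$$
The polynomial $q(t)=\sum_{j\le\delta L}\tilde p_j(\theta t)$ is therefore within $2^{-12L}$ of $\tilde p(\theta t)$ on $[0,2]^G$.

By (7), $h(z)\tilde p(\theta t)\ge-2^{-13L}H\ge-2^{-12L}$ on $F_z$. So $h(z)q\ge-2^{1-12L}$ there, and Lemma 3.3 gives $\|q\|\le2^{1-11L}$. Evaluating at $t=(1,\dots,1)$, we get $|\mathbb E_\mu p|\le2^{1-11L}+2^{-12L}$. Since $p\le0$ on idle inputs,
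$$\mathbb E_\mu\big[|p|\mathbf 1_{\mathrm{idle}}\big]\le|\mathbb E_\mu p|+2^{-13L}H\le2^{-L}.\qquad\square$$

**Lemma 5.3.** *Let $\Gamma_1,\dots,\Gamma_r$ be copies of $\Gamma$ on disjoint sets of variables, with at most $n$ variables in all. Then $\operatorname{sgn}(2\Gamma_1+\dots+2\Gamma_r-1)$ has order $\Omega\big(L\min\{\sqrt\beta,\ r/\log n\}\big)$.*

**Proof:** Suppose that $p$ represents this function and has degree $m\le\kappa L\sqrt\beta$. Let $U$ be the set of inputs on which every copy is idle. Scale $p$ so that $\max_U|p|=1$, and let the copies be independent with distribution $\mu$. We estimate $\mathbb E[|p|\mathbf 1_U]$ from both sides.

For $0\le i\le r$, multiply $p$ by the indicator that the first $i$ copies are idle, and average over those copies. This gives a polynomial $p_i$ in the remaining variables. Let $H_i$ be the maximum of $|p_i|$ over inputs on which the remaining copies are idle. Then $H_0=1$.

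Fix idle inputs for copies $i+1,\dots,r$. As a polynomial in copy $i$, $p_{i-1}$ has degree at most $m$, satisfies $f_\beta p_{i-1}\ge0$, and is bounded by $H_{i-1}$ on idle inputs. Lemma 5.2 gives $H_i\le2^{-L}H_{i-1}$. Since $p$ is negative on $U$,
$$\mathbb E[|p|\mathbf 1_U]=H_r\le2^{-Lr}.\tag{11}$$

For the other direction, write $p=\sum_Sc_S\prod_{i\in S}x_i$, and choose $S$ to maximize $|c_S|(2n)^{|S|}$. Some coefficient has absolute value at least $(2n)^{-m}$, so $|c_S|\ge(2n)^{-2m}$. However the variables outside $S$ are fixed, the coefficient of $\prod_{i\in S}x_i$ in the restriction has absolute value at least
$$|c_S|\Big(2-\big(1+\tfrac1{2n}\big)^n\Big)\ge|c_S|/3.$$
That coefficient is an alternating sum of $2^{|S|}$ values of $p$. So some assignment to $S$ gives $|p|\ge2^{-m}|c_S|/3$, and this assignment has probability at least $\theta^m\ge n^{-m}$.

Every pattern has at least $40kb$ variables, while $|S|\le m\le kb$. By the estimate used for (7), the variables outside $S$ falsify all patterns of a given copy with probability at least $1/2$. These events are independent for different copies. Hence
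$$\mathbb E[|p|\mathbf 1_U]\ge2^{-r}(2n)^{-3m}/3.$$
Together with (11), this gives $3m\log(2n)+\log3\ge(L-1)r$, so $m=\Omega(Lr/\log n)$. □

**Proof of Theorem 5.1:** Put $\Lambda=\min\{\log(1/\gamma),\sqrt{n\log P}\}$. Then $\Lambda\ge\log P$ and $E=(n\Lambda\log P)^{1/3}$.

If $\Lambda=\sqrt{n\log P}$, the upper bound follows from Theorem 3.1. Otherwise we use the fact that, for $0<\epsilon\le1/3$, a conjunction of $\ell$ literals can be approximated pointwise within $\epsilon$ by a polynomial of degree $O(\sqrt{\ell\log(1/\epsilon)})$ [6]. Taking $\epsilon=\gamma/2$ shows that a restriction with no $\ell$-long pattern has order $O(\sqrt{\ell\Lambda})$. Lemma 3.2, with $r=1/2$ and $\ell=\lceil(n\log P)^{2/3}\Lambda^{-1/3}\rceil$, gives order $O(E)$.

For the lower bound, take
$$k=\lceil10^{-5}\log P\rceil,\qquad B=\lfloor10^{-4}\Lambda/k\rfloor,\qquad Y=\frac{n}{800kB^2}.$$
For large $n$ we have $B\ge1$, $L\ge L_0$ and $L=\Theta(\Lambda)$. Also $Y\ge1$, because $kB^2=L^2/k\le10^{-3}n$. Since $L^3Y=nkL/800=\Theta(E^3)$, it suffices to obtain order $\Omega\big(L(Y/\log n)^{1/3}\big)$.

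If $Y<\log n$, take $r=\beta=1$ and apply Lemma 3.4. Otherwise take
$$\beta=\lceil(Y/\log n)^{2/3}\rceil\le Y,\qquad r=\lfloor Y/\beta\rfloor.$$
Both $\sqrt\beta$ and $r/\log n$ are then $\Omega((Y/\log n)^{1/3})$, and Lemma 5.3 gives the required order.

It remains to check the size and the margin. In both cases there are $800r\beta kB^2\le n$ variables, and $r\le\sqrt Y\log n$. The number of patterns is at most
$$2^{k+1}Br\le2^{k+1}\sqrt n\log n\le P^{3/4}.$$
The discriminant takes odd integer values, and the absolute values of its weights sum to at most $2QP^{3/4}+1\le2^\Lambda$. Its margin is therefore at least $2^{-\Lambda}\ge\gamma$. □
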